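# Hardness of Teaching a Fixed Temporal Logic Template to Learners with Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine teaching, a teacher picks demonstrations that lead a learner to a target hypothesis. For bounded temporal logic formulas, Xu, Chen and Topcu gave a myopic teacher based on integer programming. Under global preferences, its cost is within a factor $\ln n+O(1)$ of optimal, where $n$ counts the competing hypotheses. We study how far this guarantee can be improved when all hypotheses are instances of one fixed template. We construct a template with two time parameters, over two states, whose instances simulate any set cover problem described by a circuit, apart from small exceptional sets. The hypotheses differ in a single integer. For this template and uniform preferences, no polynomial-time teacher comes within a factor $n^{1-\varepsilon}$ of optimal unless P = NP, even with time bounds written in unary. The myopic teacher itself can lose a factor $(1-o(1))\ln n$. Both bounds hold for the number and for the total length of the demonstrations. In contrast, if the one varying parameter is monotone, the myopic teacher is optimal for the number of demonstrations, and its worst-case ratio for their total length is $(1+o(1))\ln n/\ln\ln n$.

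## 1 Introduction

Machine teaching asks for a cheap sequence of examples that makes a learner adopt a given hypothesis [2]. Xu, Chen and Topcu [1] posed this question for task specifications in parametric linear temporal logic, where the examples are labeled trajectories. Their algorithm, TLIP, repeatedly solves an integer program to find the most useful trajectory. They prove a logarithmic approximation guarantee for the accumulated number (AN) and the accumulated length (AL) of the demonstrations.

One could hope to improve this result by lowering the logarithmic factor, or by replacing the integer programs with a polynomial-time procedure. Arbitrary formulas can spell out hard combinatorial problems, so the interesting case is that of a *fixed template* whose parameters are unknown. The experiments in [1] use hypothesis sets generated by a few templates. Each hypothesis is then described by logarithmically many bits. With unary time bounds, *learning* such a hypothesis takes polynomial time by enumeration.

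In this paper, we show that *teaching* can remain hard. We construct one template $U(\tau,H)$ over two states and consider hypotheses that share $H$ and differ only in $\tau$. These hypothesis sets simulate succinctly described set cover problems, apart from small exceptional sets (Theorem 1). Unless P = NP, every polynomial-time teacher therefore loses a factor $n^{1-\varepsilon}$ in the worst case (Theorem 2). The analysis of TLIP is also tight on this template, including its leading constant (Theorem 3).

We then identify a case in which the guarantee of [1] does improve. If the varying parameter is monotone, the worst-case AL ratio drops by a factor $(1+o(1))\ln\ln n$ and no further. The same order of growth holds for the threshold formulas used in the main experiments of [1] (Theorem 4). The table summarizes the worst-case ratios under global preferences.

| Hypotheses | TLIP, AN cost | TLIP, AL cost |
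|---|---|---|
| Arbitrary formulas [1] | at most $\ln n+O(1)$ | at most $\ln n+O(1)$ |
| Instances of $U$ differing in $\tau$ | $(1+o(1))\ln n$ | $(1+o(1))\ln n$ |
| Instances differing in one monotone parameter | $1$ | $(1+o(1))\ln n/\ln\ln n$ |

**Related Work**

Optimal teaching of an explicitly listed class is a set cover problem [2], also for learners with global preferences [3]. The greedy ratio for set cover is asymptotically $\ln n$ [4, 5, 6], and beating its leading constant is NP-hard [7]. These lower bounds choose the set system freely, whereas a template dictates which sets of hypotheses a trajectory can eliminate. Compton et al. [8] give lower bounds for a different greedy procedure, which also chooses the concept to be taught.

For temporal logic, Fortin et al. [9] and ten Cate et al. [10] study the existence and size of example sets that characterize a formula. Hardness results for learning temporal formulas [11, 12] let the formulas grow with the input. The closest analogue of our result is the universal factor graph of Feige and Jozeph [13], where hardness survives fixing much of the structure of an instance. We know of no earlier inapproximability result for teaching a fixed temporal template.

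Our construction borrows several ideas. Encoding counter machines with a time parameter goes back to the undecidability proofs for parametric temporal logic [14]. Fingerprints were used to check long proofs with little memory in [15, 16]. A leader that uses finite-state agents as storage is familiar from population protocols [17]. We also use universal hashing [18], graph products [19], and the classical rows-and-columns example for greedy set cover. The new step is to make the eliminated hypotheses act together as a reliable memory, although it is not known in advance which hypotheses they are.

## 2 Parametric Linear Temporal Logic

Let $S$ be a finite set of states. Following [1], pLTL$_f$ formulas are built from $\top$ and predicates on $S$ using Boolean connectives and the operators $F_{\le d}$ and $G_{\le d}$. On an infinite word over $S$, the formula $F_{\le d}\phi$ holds at time $t$ if $\phi$ holds at some time in $[t,t+d]$. The formula $G_{\le d}\phi$ holds if $\phi$ holds at all those times. Formulas are evaluated at time $0$ unless stated otherwise.

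A *trajectory* is any nonempty finite word over $S$. The following is an equivalent form of the strong view used in [1].

**Definition 1.** A trajectory of length $L$ *strongly satisfies* $\phi$ if the negation normal form of $\phi$ is true when every predicate and every negated predicate is taken to be false at times $t\ge L$. It *strongly violates* $\phi$ if it strongly satisfies $\neg\phi$.

The *horizon* of a formula is the largest sum of time bounds along a branch of its syntax tree. Structural induction gives two facts.

- **(S1)** If a trajectory strongly satisfies $\phi$, all its infinite extensions satisfy $\phi$.
- **(S2)** If an infinite word satisfies $\phi$, every prefix longer than the horizon strongly satisfies $\phi$.

**Definition 2.** A *template* is a formula whose time bounds are constants or parameter symbols. A symbol may occur several times. An *instance* gives each parameter a nonnegative integer value. The template is *monotone in $\tau$* if, in negation normal form, $\tau$ bounds only $F$ operators or only $G$ operators.

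Bounds such as $2\tau+1$ are abbreviations: $F_{\le2\tau+1}$ stands for $F_{\le\tau}F_{\le\tau}F_{\le1}$.

## 3 Teaching pLTL$_f$ Formulas under Global Preferences

### 3.1 Teaching Model

A *teaching setting* consists of a finite hypothesis set, a target $\phi^*$ in it, and a global preference ranking of the hypotheses. The *rivals* are the hypotheses other than $\phi^*$ that the learner likes at least as much as $\phi^*$. We write $n$ for their number. Under uniform preferences, every hypothesis other than the target is a rival.

**Definition 3.** A *positive demonstration* is a trajectory that strongly satisfies $\phi^*$, and it *eliminates* the hypotheses it strongly violates. A *negative demonstration* strongly violates $\phi^*$, and it eliminates the hypotheses it strongly satisfies.

In the worst case, the learner reaches $\phi^*$ exactly when all rivals have been eliminated. Observing the learner does not help [3, Proposition 1], so our results cover adaptive and non-adaptive teachers. We consider only settings in which every rival can be eliminated.

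**Definition 4.** The *AN cost* of a sequence of demonstrations is their number, and its *AL cost* is the sum of their lengths. The *teaching complexities* $\mathrm{AN}^*$ and $\mathrm{AL}^*$ are the least costs of eliminating all rivals. The *ratio* of a teacher is its cost divided by the corresponding complexity.

### 3.2 Myopic Teachers

The *gain* of a demonstration is the number of remaining rivals it eliminates. AN-TLIP repeatedly picks a demonstration of maximum gain, and AL-TLIP maximizes gain divided by length. Under global preferences, Theorem 3 of [1] bounds their respective ratios by $\ln(n+1)+1$. We also consider the *$r$-step teacher*, which repeatedly picks $r$ demonstrations of maximum joint gain.

The integer program printed in [1] additionally requires a strong verdict on every remaining rival. Our lower bounds hold with or without this requirement, since the demonstrations they use decide every hypothesis. Our upper bounds concern the greedy rules just stated, which are the ones analyzed in [1].

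For example, let the target be $F_{\le7}p$ and let the rivals be $F_{\le\tau}p$ for $\tau\in\{0,1,2,6\}$. One demonstration of length $8$ eliminates all four rivals. AL-TLIP first takes a demonstration of length $4$ that eliminates three, and so pays $12$ in total.

## 4 Teaching a Fixed Template

### 4.1 A Universal Template

A Boolean circuit $C(y,i)$, with $i\in[n]=\{1,\dots,n\}$ given in binary, describes the sets
$$A_y=\{i\in[n]:C(y,i)=1\}.$$
We encode a circuit by listing its input wires and gates.

**Theorem 1.** *There are a pLTL$_f$ template $U(\tau,H)$ over $S=\{0,1\}$ and a constant $\eta$ with the following property. Given $n$ and a circuit $C$ with an $m$-bit description, one can compute distinct positive integers $\tau_1,\dots,\tau_n$ and integers $H,L$. Their values and the running time are polynomial in $m+n$. For the target $U(0,H)$ and the hypotheses $U(\tau_i,H)$, identified with their indices $i$, the following hold.*

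*(a) For every $y$ and every nonempty $J\subseteq A_y$, some negative demonstration of length $L$ eliminates exactly $J$.*

*(b) If a demonstration eliminates a nonempty set $J$, then it is negative and has length at least $L$. Moreover, $J\subseteq A_y$ for some $y$, or $|J|\le\eta m^2$.*

The difficulty is that the template does not know $C$, and each $\tau_i$ has only $O(\log(m+n))$ bits. In our construction, a hypothesis checks the run of a counter machine and guards one bit of that machine's memory, at address $\tau_i$. A trajectory can falsify the bits belonging to hypotheses it does not eliminate. The machine therefore repeats its computation under many memory layouts. If many hypotheses are eliminated, some layout stores every tape square at a guarded address. In that layout, fingerprints contained in the numbers $\tau_i$ force the machine to evaluate the right circuit.

We call a teaching setting a *$U$-setting* if preferences are uniform, the target is $U(0,H)$, and all hypotheses are instances of $U$ with the same $H$.

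### 4.2 Polynomial-Time Teachers

**Theorem 2.** *Let $0<\varepsilon<1$. Unless P = NP, no algorithm running in time polynomial in $n$ and the largest time bound approximates any of the following within a factor $n^{1-\varepsilon}$ on all $U$-settings:*

*(a) $\mathrm{AN}^*$;*

*(b) $\mathrm{AL}^*$;*

*(c) the largest gain of a single demonstration.*

In particular, no polynomial-time teacher has ratio $n^{1-\varepsilon}$. The exponent is best possible, because one shortest demonstration per rival gives ratio at most $n$. Access to an exact integer programming solver thus changes the achievable ratio from nearly linear to logarithmic, even for formulas of constant size.

### 4.3 Myopic Teaching with Lookahead

**Theorem 3.** *There is a constant $c$ such that, for every $r\ge1$, there are $U$-settings with arbitrarily large $n$ on which the $r$-step teacher has AN ratio and AL ratio at least*
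$$\ln n-c(\ln r+\ln\ln n),$$
*however it breaks ties. For $r=1$, the bound holds for both AN-TLIP and AL-TLIP.*

### 4.4 Variants

Theorems 1–3 survive three changes to the template.

**Satisfiable targets.** The formula $U(0,H)$ is unsatisfiable, and every word satisfying an instance of $U$ begins with state $1$. Take the disjunction of $U$ with the predicate "the state is $0$". The target becomes equivalent to that predicate. Trajectories beginning with $0$ eliminate nothing, and all others behave as before.

**Positive demonstrations only.** Negating the template exchanges the labels, so that every useful demonstration is positive.

**Monotone parameters.** Parametric temporal logic is often restricted so that each parameter is monotone [14]. In the negation normal form of $U$, rename $\tau,H$ to $\tau',H'$ on all $G$ operators. The result is monotone in each of its four parameters, and our hypotheses are its instances with $\tau'=\tau$ and $H'=H$. Hence two varying monotone parameters suffice for the lower bounds.

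## 5 Teaching with One Varying Monotone Parameter

With a single varying monotone parameter, the guarantee improves. We also treat the *threshold formulas* $F_{\le i}(x\le v)$ and $G_{\le i}(x\le v)$ over states $\{0,\dots,V\}$, where $i\ge1$ and $0\le v<V$. They include all hypotheses in Table 1 of [1].

**Theorem 4.** *Consider global preferences, and let $\mu(n)=\ln n/\ln\ln n$.*

*(a) Suppose the hypotheses are instances of a template monotone in $\tau$ and differ only in $\tau$. Then AN-TLIP is optimal and uses at most two demonstrations. The AL ratio of AL-TLIP is at most $(1+o(1))\mu(n)$.*

*(b) If all hypotheses are threshold formulas, the AL ratio of AL-TLIP is at most $(2+o(1))\mu(n)$.*

*(c) For infinitely many $n$, there is a setting with uniform preferences and hypotheses of the form $F_{\le\tau}p$ on which the AL ratio of AL-TLIP is at least $(1-o(1))\mu(n)$.*

The $o(1)$ terms depend only on $n$. The settings in (c) fall under (a), and also under (b) when $p$ is a threshold predicate.

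## 6 Conclusion

Fixing the template does not in general make temporal logic formulas easy to teach. For one template with two parameters, the logarithmic guarantee of TLIP is asymptotically exact, and polynomial-time teachers lose a nearly linear factor unless P = NP. When only one monotone parameter varies, the worst-case length ratio improves to $(1+o(1))\ln n/\ln\ln n$.

The template $U$ is large, because it contains the transition table of a machine. We do not know whether a short template from a robotics application can be equally hard. We also leave open whether the shared parameter $H$ can be removed.

# APPENDIX

## A Theoretical Proofs

### Proof of Theorem 1

We first show that a template can check a counter machine with memory (Lemma 1). We then reduce the alphabet to two states (Lemma 2), and finally program the machine.

A *machine* has finitely many control states, counters $1,\dots,k$, and a finite set $\Delta$ of transitions. It has an initial state and a different accepting state, which has no outgoing transitions. A transition $\theta$ specifies:

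- a source state and a destination state;
- the exact set $Z_\theta$ of counters that must be zero for it to be enabled;
- an increment $\delta_{\theta,i}\in\{-1,0,1\}$ for each counter $i$, nonnegative if $i\in Z_\theta$;
- optionally, one *access*, either $\mathrm{write}(e)$ or $\mathrm{read}(e)$, with $e\in\{0,1\}$.

The *address* of an access is the value of counter $1$ before the transition. Accesses do not affect which transitions are enabled, so a read is only a nondeterministic guess. A run is *faithful at $u$* if every read at address $u$ carries the bit of the latest earlier write at $u$.

On input $\lambda$, counter $1$ starts at $\lambda$ and the others start at zero. The machine is *tame* if, in every run on every input $\lambda$, the counters stay at most $2\lambda$ and no address is read before it is written.

For now we allow the operator $X$, where $X\chi$ holds at time $t$ if $\chi$ holds at $t+1$. It adds one to the horizon.

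**Lemma 1.** *For every tame machine there is a template $\psi(\tau,H)$, with $X$ and over a finite alphabet $\Gamma$, whose horizon is at most $\max\{2H,H+4\tau+6\}$ and which has the following properties for all $N\ge8$.*

*(i) If an infinite word satisfies $\psi(\lambda,H)$, the machine has an accepting run on $\lambda$. If also $\lambda\in I\subseteq[N,5N/4]$ and the word satisfies $\psi(\tau,H)$ for all $\tau\in I$, this run is faithful at every address in $I$.*

*(ii) Let $I\subseteq[N,5N/4]$. Suppose every input $\lambda\in I$ has an accepting run of at most $T$ steps that is faithful at every address in $I$. If $H\ge3N|I|(T+1)$, then some infinite word satisfies $\psi(\tau,H)$ exactly for $\tau\in I$.*

*Proof.* The alphabet has two kinds of letters. The *separators* are the elements of $\Delta\cup\{\mathsf{stop}\}$, and the predicate $\mathsf{sep}$ holds on them. The *cells* are the subsets of $\{\mathsf c_1,\dots,\mathsf c_k,\beta,\mathsf w\}$. These symbols also serve as predicates, which are false on separators. Write $\beta^1=\beta$ and $\beta^0=\neg\beta$.

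A *row* is a separator together with the cells before the next separator. We number the cells of a row $0,1,2,\dots$ from right to left. A marker $\mathsf c_i$ on cell $u$ will mean that counter $i$ has value $u$. The predicate $\beta$ on cell $u$ will hold the bit at address $u$, and $\mathsf w$ will permit this bit to change.

The formula $D_d\chi:=G_{\le d}\neg\chi\wedge F_{\le d+1}\chi$ says that $\chi$ first holds exactly $d+1$ steps from now. Define
$$\mathsf{row}:=XD_{2\tau+1}\mathsf{sep},\qquad \Box\chi:=XG_{\le2\tau+1}\chi,\qquad \mathsf{mine}:=D_\tau\mathsf{sep},\qquad \mathsf{last}:=X\mathsf{sep}.$$
At a separator, $\mathsf{row}$ says that its row has exactly $2\tau+2$ cells, and $\Box\chi$ then says that $\chi$ holds on all of them. Among the cells of any row, $\mathsf{mine}$ identifies cell $\tau$ and $\mathsf{last}$ identifies cell $0$.

For a transition $\theta$, let $\mathsf{Check}_\theta$ be the conjunction of the following formulas.

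1. $\mathsf{last}\Rightarrow\bigwedge_{i\in Z_\theta}\mathsf c_i\wedge\bigwedge_{i\notin Z_\theta}\neg\mathsf c_i$.
2. $\bigwedge_i\big(\mathsf c_i\Rightarrow XD_{2\tau+1-\delta_{\theta,i}}\mathsf c_i\big)$.
3. $\mathsf{last}\Rightarrow X(\mathsf{row}\wedge\bigvee\theta')$, where $\theta'$ ranges over the transitions leaving the destination of $\theta$. This is omitted if the destination is accepting.
4. $\mathsf c_1\Rightarrow\beta^e$, if $\theta$ has an access with bit $e$.
5. $\mathsf w\Rightarrow\mathsf c_1$ if $\theta$ is a write, and $\neg\mathsf w$ otherwise.

With $\Delta_0$ denoting the transitions that leave the initial state, set
$$\begin{aligned}
\mathsf{Start}&:=\Big(\bigvee_{\theta\in\Delta_0}\theta\Big)\wedge\mathsf{row}\wedge\Box\Big((\mathsf c_1\Leftrightarrow\mathsf{mine})\wedge\bigwedge_{i>1}(\mathsf c_i\Leftrightarrow\mathsf{last})\Big),\\
\mathsf{Step}&:=\bigwedge_{\theta\in\Delta}\big((\theta\wedge\mathsf{row})\Rightarrow\Box\,\mathsf{Check}_\theta\big),\\
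\mathsf{Keep}&:=\bigwedge_{e\in\{0,1\}}\Big((\mathsf{mine}\wedge\beta^e)\Rightarrow XG_{\le3\tau}\big(\mathsf{mine}\Rightarrow(\beta^e\vee\mathsf w)\big)\Big),\\
\psi&:=F_{\le H}\mathsf{Start}\ \wedge\ G_{\le H}(\mathsf{Step}\wedge\mathsf{Keep})\ \wedge\ F_{\le H}G_{\le H}\mathsf{stop}.
\end{aligned}$$
The first three formulas have horizon at most $4\tau+6$, which gives the stated bound.

*Part (i).* Take $\tau=\lambda$. The last conjunct of $\psi$ puts $\mathsf{stop}$ at time $H$. Before that time, $\mathsf{Start}$ provides a row with $2\lambda+2$ cells that marks the initial counter values and is labeled by a transition in $\Delta_0$.

Suppose inductively that a row of this length begins before time $H$, marks the current counter values, and is labeled by a transition $\theta$ leaving the current state. By item 2, no marker $\mathsf c_i$ is followed by another within $2\lambda+1$ steps. Hence the row has exactly one marker for each counter. By item 1, $\theta$ is enabled.

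If $\theta$ does not accept, item 3 provides a next row of the same length, labeled by a transition leaving the new state. Item 2 places the next $\mathsf c_i$ exactly $2\lambda+3-\delta_{\theta,i}$ steps after the old one. This is the cell numbered by the updated counter value.

These rows are contiguous and contain no $\mathsf{stop}$, so they all lie before time $H$. The induction must therefore end with an accepting transition.

Now let $\tau\in I$. Every row of this run has a cell $\tau$, and consecutive such cells are $2\lambda+3\le3\tau+1$ steps apart. The formula $\mathsf{Keep}$ *for $\tau$* lets $\beta$ change on these cells only where $\mathsf w$ holds. By item 5 *for $\lambda$*, this requires a write at address $\tau$. By item 4 for $\lambda$, every access at $\tau$ carries the current value of $\beta$. Thus the run is faithful at $\tau$.

*Part (ii).* For each $\lambda\in I$, write its run as rows with $2\lambda+2$ cells, one row per transition. Add one row of the same length, labeled $\mathsf{stop}$, that marks the final counter values. Concatenate these pieces and continue with $\mathsf{stop}$ forever. Since $2\lambda+3\le3N$, the pieces have total length at most $H$.

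Put $\mathsf w$ exactly on the addressed cells of write rows. On cell $u$ of each row, let $\beta$ be the bit of the latest access at $u$ in this or an earlier row, or $0$ if there is none.

Let $\tau\in I$. The premise $\theta\wedge\mathsf{row}$ holds only in the piece for input $\tau$, where items 1–5 hold by construction. That piece also witnesses $\mathsf{Start}$.

For $\mathsf{Keep}$, note that $3\tau+1<2(2N+3)$. The window after cell $\tau$ of a row therefore contains no cell $\tau$ beyond the next row. All the runs are faithful at $\tau$ and write before reading, so $\beta$ changes on these cells only at writes. Hence $\psi(\tau,H)$ holds.

If $\tau\notin I$, no row has $2\tau+2$ cells, and $\mathsf{Start}$ fails everywhere. ∎

**Lemma 2.** *For every template $\psi(\tau,H)$ with $X$ over a finite alphabet $\Gamma$, there are a constant $\kappa$, a pLTL$_f$ template $U(\tau,H)$ over $\{0,1\}$, and an encoding of words over $\Gamma$ by decodable blocks of $\kappa$ states per letter, with the following property. Let $\psi(\tau,H)$ have horizon at most $2H$, and put $L=\kappa(2H+2)$. Then $U(\tau,H)$ has horizon less than $L$. A trajectory strongly satisfies it if and only if the trajectory begins with the first $L$ states of the encoding of a word satisfying $\psi(\tau,H)$.*

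*Proof.* For a nonempty binary word $z$, we define a formula $[z]$ of horizon $|z|-1$ saying that $z$ starts now. For a state $a$, put $[a^j]=G_{\le j-1}a$. If $z'$ begins with the other state, put
$$[a^jz']=G_{\le j-1}a\wedge F_{\le j}[z'].$$
The first conjunct forces the witness of the second to be exactly $j$ steps away.

Number the pairs in $\Gamma\times\{0,1\}$ by $j=1,\dots,\kappa-1$, and give pair $j$ the block $1^j0^{\kappa-j}$. Encode a letter $\gamma$ at time $t$ by the block of $(\gamma,t\bmod2)$. Let $B_e$ say that a block of parity $e$ starts now, and let $B=B_0\vee B_1$. Let $\mathsf{Pair}$ say that two consecutive blocks of opposite parities start now. All these are finite disjunctions of formulas $[z]$. Define
$$W:=B_0\wedge G_{\le2\kappa H}(B\Rightarrow\mathsf{Pair}).$$

The formula $W$ has horizon $L-1$. It holds exactly when the first $L$ states encode $2H+2$ letters. In that case, $B$ holds at a time $t\le L-\kappa$ only if $\kappa$ divides $t$. Indeed, any other window of length $\kappa$ contains $01$, and no block does.

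Translate each formula $\chi$ over $\Gamma$ into a formula $\chi'$. A predicate becomes the disjunction of its blocks, Boolean connectives are kept, and
$$\begin{gathered}
(F_{\le d}\chi)'=F_{\le\kappa d}(B\wedge\chi'),\qquad (G_{\le d}\chi)'=G_{\le\kappa d}(B\Rightarrow\chi'),\\
(X\chi)'=\bigvee_{e\in\{0,1\}}\big(B_e\wedge F_{\le\kappa}(B_{1-e}\wedge\chi')\big).
\end{gathered}$$
Suppose $\chi$ has horizon $d$. By induction, $\chi'$ has horizon at most $\kappa d+\kappa-1$. Also by induction, if $W$ holds and $t+d\le2H$, then $\chi'$ at time $\kappa t$ agrees with $\chi$ at time $t$ of the decoded word.

Put $U=W\wedge\psi'$. A trajectory shorter than $L$ cannot strongly satisfy $U$, because its extension by ones violates $W$. The remaining claims follow from (S1) and (S2). ∎

We now describe the machine that defines $U$.

**Names and fingerprints.** For $b\ge2$, let $N=2^{3b+2}$. The *names of width $b$* are the integers
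$$\langle m,i,f\rangle=N+m4^b+i2^b+f,\qquad 0\le m,i,f<2^b.$$
They fill $[N,5N/4)$, and a name determines its width. Let $p$ be the largest prime below $2^b$, and let $P$ be the least prime above $2N$. By Bertrand's postulate, $p>2^{b-1}$ and $P<4N$. For $x\in\{0,1\}^m$, define
$$f_x(i)=\Big(\sum_{j<m}x_j\,i^j\Big)\bmod p.$$

Fix a polynomial-time, linear-space procedure that takes $x,y\in\{0,1\}^m$ and $i<2^b$ and evaluates the circuit described by $x$ at $(y,i)$. It ignores surplus bits of $y$, returns $0$ on malformed input, and leaves $x$ and $y$ intact. It fits on a binary tape with $s=s_0(m+b)$ squares, where $s_0\ge1$ is a constant.

**The machine.** On input $\lambda$, the machine halts without accepting unless $\lambda$ is a name. Otherwise it extracts the width $b$ and the first field $m$. It performs one *round* for each pair $(a,a')\in\mathbb Z_P^2$, and then accepts.

In a round, tape square $j\in\{0,\dots,s-1\}$ is represented by the *bucket* of all names $u$ of width $b$ with
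$$\big((au+a')\bmod P\big)\bmod s=j.$$
To write a bit $e$ on a square, the machine issues $\mathrm{write}(e)$ at every address in its bucket. To read a square, it guesses $e$, issues $\mathrm{read}(e)$ at every address in the bucket, and continues with $e$. The round has two steps.

1. Write $0$ on every square. Then guess $x,y\in\{0,1\}^m$ bit by bit and write them on the tape.
2. For each name $u=\langle m',i,f\rangle$ of width $b$, use the tape to compute $f_x(i)$ and the value of circuit $x$ at $(y,i)$. Unless these equal $f$ and $1$ respectively, *spoil* $u$ by issuing $\mathrm{write}(0)$ and then $\mathrm{read}(1)$ at address $u$.

Wrong guesses may make the evaluation exceed its time or space bound. In that case the machine halts without accepting.

Apart from the tape, this program has a fixed number of integer variables, all polynomially bounded in $\lambda$. We implement it with counters in the standard way (cf. [20]). Arithmetic is reduced to increments, decrements and zero tests. Each variable is stored as a fixed number of digits in base $\lambda$, and a spare copy of $\lambda$ detects carries. Counter $1$ is loaded with an address for each access.

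All counters stay at most $2\lambda$, and step 1 writes every name before it is read. The machine is therefore tame. Its accepting runs have at most $T(N)$ steps, for a fixed polynomial $T\ge1$. Let $\psi$ and $U$ be the templates obtained from Lemmas 1 and 2. They do not depend on $C$ or $n$.

**The instances.** Let $x^*\in\{0,1\}^m$ describe $C$. Take the least $b\ge2$ with $2^{b-1}\ge\max\{m,n\}$, and set
$$\tau_i=\langle m,i,f_{x^*}(i)\rangle,\qquad H=3Nn(T(N)+1),\qquad L=\kappa(2H+2).$$
These numbers are polynomially bounded and computable in polynomial time. We have $H\ge6N\ge4\tau_i+6$, so Lemma 2 applies to all the hypotheses and to the target. The description of $C$ lists the input wires for $i$, so $n<2^m$ and $b\le m+1$. Thus $2s^2\le\eta m^2$ for a constant $\eta$.

The machine does not accept $0$, so no word satisfies $U(0,H)$. Hence there are no positive demonstrations, and every trajectory of length $L$ is a negative demonstration.

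**Part (a).** Let $J\subseteq A_y$ and $I=\{\tau_i:i\in J\}$. On any input $\lambda\in I$, let the machine guess $x^*$ and $y$ in every round, and guess the true tape contents at every read. No address in $I$ is spoiled. Within a round, the accesses at such an address are exactly the accesses to its square, beginning with a write. The run is therefore accepting and faithful at all of $I$. Lemma 1(ii) and Lemma 2 give the required demonstration.

**Part (b).** Let a demonstration eliminate $J\ne\emptyset$, and put $I=\{\tau_i:i\in J\}$. The demonstration is negative, so it strongly satisfies $U(\tau,H)$ for all $\tau\in I$. By Lemma 2, it has length at least $L$. Any extension of its decoded prefix satisfies all the corresponding instances of $\psi$. Lemma 1(i) then gives an accepting run, on some input in $I$, that is faithful at all of $I$. In particular, no address in $I$ is ever spoiled.

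Suppose $|J|>\eta m^2\ge2s^2$, which also implies $s<P$. For a uniformly random pair $(a,a')$, the values $(au+a')\bmod P$ for $u\in I$ are uniform and pairwise independent. Each $u$ falls into a given bucket with probability at least $\lfloor P/s\rfloor/P\ge1/(2s)$. The number of elements of $I$ in that bucket thus has mean at least $|J|/(2s)$ and variance at most its mean. By Chebyshev's inequality and a union bound,
$$\Pr[\text{some bucket misses }I]\le\frac{2s^2}{|J|}<1.$$

So in some round every bucket contains an address in $I$. In this round, faithfulness forces every read of a square to return the bit last written there. Step 2 is therefore computed correctly for the strings $x,y$ guessed in step 1. Since no $\tau_i$ with $i\in J$ is spoiled,
$$f_x(i)=f_{x^*}(i)\qquad\text{for all }i\in J.$$
These are at least $m$ distinct points modulo $p$, and both polynomials have degree less than $m$. Hence $x=x^*$. The other test in step 2 now gives $C(y,i)=1$ for all $i\in J$, so $J\subseteq A_y$. ∎

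### Proof of Theorem 2

For a graph on $v$ vertices, let $\chi$ be its chromatic number and $\alpha$ its independence number. Its fractional chromatic number $\chi_f$ equals the largest total weight of a nonnegative vertex weighting in which every independent set has weight at most $1$. We use two published results.

- For every $\delta>0$, approximating $\chi$ or $\alpha$ within a factor $v^{1-\delta}$ is NP-hard [21].
- Every graph on $v$ vertices satisfies $\chi\le(1+\ln v)\chi_f$ [22].

Fix $t=\lceil20/\varepsilon\rceil$. Given a graph, put $n=v^t$ and identify $[n]$ with the $t$-tuples of vertices. Let $y$ list $t$ vertex sets $I_1,\dots,I_t$. The circuit accepts $(y,i)$ if these sets are all independent and $i\in I_1\times\dots\times I_t$. Its description has $m=O_t(v^2\log v)$ bits, so $\eta m^2\le v^5$ for large $v$. Theorem 1 produces a $U$-setting whose size and time bounds are polynomial in $v$.

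The products of the color classes of an optimal coloring cover $[n]$. By Theorem 1(a), $\chi^t$ demonstrations of length $L$ suffice.

For a lower bound, take a weighting that attains $\chi_f$, and give each tuple the product of the weights of its coordinates. The total weight is $\chi_f^t$. Each set $A_y$ has weight at most $1$, and so does each single tuple. By Theorem 1(b), a demonstration eliminates weight at most $v^5$, and it has length at least $L$ if it eliminates anything. Therefore
$$\frac{\chi_f^t}{v^5}\le\mathrm{AN}^*\le\frac{\mathrm{AL}^*}{L}\le\chi^t.$$

An approximation as in (a) or (b) yields a number $Q$ with $\chi_f^t/v^5\le Q\le n^{1-\varepsilon}\chi^t$. For large $v$,
$$\chi\le(1+\ln v)(v^5Q)^{1/t}\le(1+\ln v)\,v^{1-\varepsilon+5/t}\chi\le v^{1-\varepsilon/2}\chi.$$
By [21], computing $Q$ in polynomial time implies P = NP.

For (c), Theorem 1 places the largest gain between $\alpha^t$ and $v^5\alpha^t$. An approximation within $n^{1-\varepsilon}$ therefore determines $\alpha$ within a factor $v^{1-\varepsilon+5/t}\le v^{1-\varepsilon/2}$. This again implies P = NP. ∎

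### Proof of Theorem 3

Let $g\ge5$ be a large integer, and let $d\ge2$ be an integer constant chosen below. Put
$$h=rg,\qquad k=h+2r+3\le2h,\qquad R=hg,\qquad z_i=h^d(1+1/h)^{R-i}.$$
Form an array with $R$ rows and $k$ columns. Each entry in row $i$ contains $\lceil z_i\rceil$ elements, and $n$ is the total number of elements. The sets $A_y$ are the rows and the columns.

Since $z_i\ge h+1$, we have $\lceil z_i\rceil\le\frac{h+2}{h+1}z_i$. Summing a geometric series gives
$$\sum_{j\ge i}\lceil z_j\rceil\le(h+2)z_i.\tag{1}$$
It follows that
$$2^g\le z_1\le n\le4h^{d+2}e^g.\tag{2}$$

Number the elements entry by entry. A circuit can locate an element by comparing its number with $kR\le2h^3$ constants of $O(dh)$ bits each. Thus $m\le(dh)^{c_1}$ for an absolute integer constant $c_1$. Fix $d=2c_1+1$. For large $g$ we then have $\eta m^2<h^d$, which is less than the size of any row. Apply Theorem 1.

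We claim that the teacher eliminates the rows in order, $r$ at a time. Note that $r$ divides $R$. Suppose exactly the rows before row $i$ have been eliminated. Row sizes strictly decrease, since $z_j-z_{j+1}>1$. The smallest of the next $r$ rows has size at least
$$kz_ie^{-1/g}\ge(k-k/g)z_i\ge(k-2r)z_i=(h+3)z_i.$$
By (1), this exceeds what remains of any column. It also exceeds $\eta m^2$.

By Theorem 1(b), every demonstration therefore either eliminates a subset of one row, or has gain smaller than each of the next $r$ rows. By Theorem 1(a), whole rows can be eliminated. So the maximum joint gain is attained only by eliminating exactly the next $r$ rows, which proves the claim.

AL-TLIP makes the same choices as the $1$-step teacher. The next row can be eliminated at length $L$, and no useful demonstration is shorter.

The teacher thus uses $R$ demonstrations, each of length at least $L$. The columns give a solution with $k$ demonstrations of length $L$. Both ratios are at least
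$$\frac Rk\ge g\Big(1-\frac{2r+3}{h}\Big)\ge g-5.$$
By (2), $g\le\log_2n$ and $g\ge\ln n-(d+2)\ln(rg)-\ln4$. The theorem follows. ∎

### Proof of Theorem 4

Call a setting *mergeable* if any two demonstrations with the same label can be replaced by one that is no longer than the longer of them and eliminates every rival that either does.

**Lemma 3.** *In a mergeable setting, let $\ell_1,\dots,\ell_K$ be the lengths of the demonstrations with one given label chosen by AL-TLIP, in order. Then $\sum_j\ell_j\le(1+o(1))\mu(n)\,\ell_K$.*

*Proof.* Let $g_j\in[1,n]$ be the gain of demonstration $j$ when it is chosen. At that moment, the merger of demonstrations $j$ and $j+1$ has gain at least $g_j+g_{j+1}$. The greedy rule gives
$$\frac{g_j}{\ell_j}\ge\frac{g_j+g_{j+1}}{\max\{\ell_j,\ell_{j+1}\}}.$$
Hence $\ell_{j+1}>\ell_j$ and
$$\frac{g_{j+1}}{g_j}\le\frac{\ell_{j+1}-\ell_j}{\ell_j}.\tag{3}$$

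Fix $A>1$, and suppose $q+1\ge2$ of the lengths lie in an interval $(\ell/A,\ell]$. By (3), the corresponding $q$ consecutive gain ratios have sum at most $A$. Their product is at least $1/n$. The inequality of arithmetic and geometric means gives $(q/A)^q\le n$, so $q+1\le(1+o(1))\mu(n)$.

Summing over the intervals $(\ell_KA^{-i-1},\ell_KA^{-i}]$ for $i\ge0$ gives
$$\sum_j\ell_j\le(1+o(1))\,\mu(n)\,\frac{A}{A-1}\,\ell_K.$$
Since $A$ can be arbitrarily large, the lemma follows. ∎

We also need a bound on $\ell_K$. Suppose some demonstrations of total length $\Lambda$ together eliminate the $g_K$ rivals removed by demonstration $K$. When that demonstration was chosen, one of them had gain per unit length at least $g_K/\Lambda$. The greedy rule therefore implies
$$\ell_K\le\Lambda.\tag{4}$$

**Part (a).** After negating the template if necessary, $\tau$ bounds only $F$ operators. Strong satisfaction is then preserved when $\tau$ increases, and strong violation is preserved when it decreases. A positive demonstration eliminates an initial segment of the rivals below the target. A negative demonstration eliminates a final segment of those above it. Thus the setting is mergeable.

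On either side, a demonstration that eliminates the rival nearest to the target eliminates the whole side. No demonstration eliminates rivals on both sides. AN-TLIP therefore uses one demonstration per nonempty side, which is optimal.

For each label, apply (4) to the demonstrations with that label in an AL-optimal sequence. The last lengths chosen by AL-TLIP for the two labels sum to at most $\mathrm{AL}^*$. Lemma 3 completes the proof.

**Part (b).** By Lemma 3 and (4) with $\Lambda=\mathrm{AL}^*$, it suffices to show that the setting is mergeable. Negating all formulas and reversing the order of the states exchanges the two kinds of threshold formulas. So we may assume that the target is $F_{\le i}(x\le v)$. For each label and each possible length $\ell$, we exhibit one demonstration that eliminates everything that any demonstration with that label and length at most $\ell$ does.

A negative demonstration has states above $v$ at times $0,\dots,i$. Take $i+1$ copies of state $v+1$, followed by zeros up to length $\ell$. On their common times, this trajectory is pointwise at most any negative demonstration of length at most $\ell$. It therefore strongly satisfies every threshold formula that the other does.

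For the positive label, let $t=\min\{i,\ell-1\}$. Take the trajectory $\rho$ of length $\ell$ with state $v$ at time $t$ and state $V$ elsewhere. Any positive demonstration of length at most $\ell$ visits a state at most $v$ by time $t$. If it strongly violates $F_{\le j}(x\le w)$, then $j<\ell$, and $j<t$ or $w<v$. In both cases $\rho$ strongly violates that formula too.

It remains to check the $G$-formulas. If $\ell\ge2$, then $\rho$ begins with $V$ and strongly violates all of them. If $\ell=1$, its only state is $v$, the largest that a positive demonstration of length $1$ can have.

**Part (c).** Let $p$ be a predicate that holds on some states but not all. For a large integer $K$, put
$$A=\lceil\ln K\rceil,\qquad B=3(A+1)K,\qquad g_j=B^{K-j},\qquad \ell_j=(AK+j)g_1\quad(1\le j\le K).$$
Group $j$ consists of the $g_j$ rivals $F_{\le\tau}p$ with $\ell_j-g_j-1\le\tau\le\ell_j-2$. The groups are disjoint. The target is $F_{\le\ell_K-1}p$.

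Negative demonstrations eliminate nothing. A positive demonstration of length $\ell$ can eliminate only rivals with $\tau\le\ell-2$. For $\ell\le\ell_K$, a trajectory on which $p$ holds only at the last state eliminates all of those. In particular, $\mathrm{AL}^*\le\ell_K$.

Suppose exactly the groups before $j$ have been eliminated. While $\ell$ moves through a remaining group, the best gain increases by one per step and stays below $\ell$, so gain per unit length increases. Elsewhere the best gain is constant. Every maximizing length is therefore some $\ell_i$ with $i\ge j$. For $i>j$,
$$\frac{g_j+\dots+g_i}{g_j}\le1+\frac2B<1+\frac1{(A+1)K}\le\frac{\ell_i}{\ell_j}.$$
So AL-TLIP chooses length $\ell_j$ and removes exactly group $j$.

Its ratio is thus at least $\sum_j\ell_j/\ell_K\ge KA/(A+1)$. Finally, $B^{K-1}\le n\le2B^{K-1}$ gives $\ln n=(1+o(1))K\ln K$, and hence $K=(1+o(1))\mu(n)$. ∎
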